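# Sharp convergence rates for the Vorob'ev expectation of Gaussian process level sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The Vorob'ev expectation is a standard estimate of the set where a Gaussian process exceeds a threshold. Its known error bound, of order $s\sqrt{|\log s|}$ in the largest Kriging standard deviation $s$, requires a stationary process, a deterministic design and a truncated Vorob'ev threshold. We remove these three restrictions. The setting is a continuous Gaussian process with known mean and covariance and positive variance, on a compact domain with a finite atomless measure, and ties are broken so as to match the expected volume. For every sequential design, the error divided by $s$ is bounded in mean, with an optimal constant. When $s\to0$, the error is almost surely $O(s\sqrt{\log\log(1/s)})$, and a Matérn example attains this order. For nonconstant stationary covariances, deterministic designs with $s\to0$ and measures with bounded density, we determine the mean error up to $o(s)$ and show that it equals the Bayes risk to this precision.

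## 1 Introduction

When a system is studied through a costly simulator, the set of inputs whose response exceeds a threshold $T$ has to be inferred from few runs. In the Kriging approach, the response is modelled by a Gaussian process (GP) $\xi$ on a domain $D$, and the target becomes the random set $\Gamma=\{x\in D:\xi(x)\ge T\}$. Chevalier, Ginsbourger, Bect and Molchanov [4] proposed to estimate $\Gamma$ by its conditional Vorob'ev expectation $Q_n$ (see also [1]). Writing $s_n^{\max}$ for the largest Kriging standard deviation, they proved that

$$\mathbb E\,\mu(Q_n\Delta\Gamma)=O\Big(s_n^{\max}\sqrt{|\log s_n^{\max}|}\Big)\tag{1}$$

for a stationary GP and a deterministic design, provided that the Vorob'ev threshold is kept artificially away from $0$ and $1$. Their proof builds on the bound of [12] for the plug-in estimator. They left the adaptive case open.

Consistency of several Stepwise Uncertainty Reduction (SUR) designs was later established in [2] and extended to vector-valued processes in [10], in both cases without rates. Quantitative guarantees such as those of [9] concern particular algorithms and another loss. To our knowledge, (1) is still the best published rate for $Q_n$.

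For the plug-in estimator and a deterministic design, a bivariate normal computation removes the logarithm. The difficulty lies elsewhere. The Vorob'ev threshold depends on the data over the whole domain, and under an adaptive design the Kriging mean is not Gaussian and $s_n^{\max}$ is random. We obtain three results.

- Theorem 1 holds for all sequential designs, without stationarity or truncation. It gives the order $s_n^{\max}$ in mean, with optimal constants, and the order $s_n^{\max}\sqrt{\log\log(1/s_n^{\max})}$ almost surely.
- Theorem 2 shows that the iterated logarithm is needed, even for a stationary GP observed without noise on regular grids.
- Theorem 3 gives the leading term of the mean error for nonconstant stationary covariances, deterministic designs and measures with bounded density. No smoothness beyond continuity is assumed.

Section 2 compares the Vorob'ev expectation with the Vorob'ev median. Section 3 contains the three theorems, and Section 4 applies the first one to SUR designs of the kind tested in [4].

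## 2 The Vorob'ev expectation and median of a random set

Throughout, $D\subset\mathbb R^d$ is compact and $\mu$ is a finite Borel measure on $D$ without atoms. Let $X$ be a random closed subset of $D$, with coverage function $p(x)=\mathbb P(x\in X)$.

**Definition 1.** The *Vorob'ev threshold* $\alpha^*$ is the largest $\alpha\in[0,1]$ such that $\mu\{p\ge\alpha\}\ge\int p\,d\mu$. A *Vorob'ev expectation* of $X$ is a Borel set $Q$ such that

$$\{p>\alpha^*\}\subset Q\subset\{p\ge\alpha^*\},\qquad \mu(Q)=\int p\,d\mu .$$

The *Vorob'ev deviation* is $V=\mathbb E\,\mu(Q\Delta X)$, and the *Vorob'ev median* is $M=\{p\ge1/2\}$.

This is the convention of [6]. When the quantile $\{p\ge\alpha^*\}$ used in [4] has the expected volume, it coincides with $Q$ up to a null set. Otherwise $Q$ keeps only part of the plateau $\{p=\alpha^*\}$. We return to the full quantile in Remark 2.

The median minimizes $\mathbb E\,\mu(A\Delta X)$ over all Borel sets $A$, and the minimum is $R=\int\min(p,1-p)\,d\mu$. Put $F=\mu(M)-\int p\,d\mu$.

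**Property 1.** We have $R\le V\le2\int p(1-p)\,d\mu$ and $\mu(Q\Delta M)=|F|\le R$.

*Proof.* We adapt the usual proof of the optimality of $Q$ [7]. Since $\int(\mathbb 1_Q-p)\,d\mu=0$,

$$V-2\int p(1-p)\,d\mu=\int(\mathbb 1_Q-p)(1-2p)\,d\mu=2\int(\mathbb 1_Q-p)(\alpha^*-p)\,d\mu ,$$

and the last integrand is nonpositive. The sets $Q$ and $M$ are nested, so $\mu(Q\Delta M)=|F|\le\int|\mathbb 1_M-p|\,d\mu=R$. ∎

## 3 Convergence of the conditional Vorob'ev expectation for level sets of a GP

Let $\xi$ be a GP on $D$ with continuous paths, known mean $m_0$, known covariance $k$, and variance $\sigma^2(x)>0$. We observe $Y_n=\xi(X_n)+\varsigma(X_n)\varepsilon_n$. The $\varepsilon_n$ are independent standard normal variables, independent of $\xi$, and $\varsigma\ge0$ is a known continuous function. The noise-free case is $\varsigma=0$.

Let $\mathscr F_n$ be generated by the first $n$ observations and their locations. The design is *sequential* if each $X_{n+1}$ is $\mathscr F_n$-measurable. Deterministic designs are a special case. We denote by $\Phi$ the standard normal c.d.f. and put $\Psi=1-\Phi$.

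### 3.1 The conditional density at the threshold

Given $\mathscr F_n$, the process $\xi$ is Gaussian, with the usual Kriging mean $m_n$ and variance $s_n^2$ [2, Proposition 2.6]. By the Kriging update formulae, $s_{n+1}$ is $\mathscr F_n$-measurable and

$$\mathscr L\big(m_{n+1}(x)\mid\mathscr F_n\big)=\mathscr N\big(m_n(x),\,s_n^2(x)-s_{n+1}^2(x)\big).\tag{2}$$

Put $s_n^{\max}=\sup_Ds_n$ and $u_n=(m_n-T)/s_n$. The conditional coverage function of $\Gamma$ is $p_n=\Phi(u_n)$ where $s_n>0$, and $p_n=\mathbb 1_{m_n\ge T}$ elsewhere.

We write $Q_n,M_n,V_n,R_n,F_n$ for the objects of Section 2 built from $p_n$. Ties are broken measurably, for instance by filling the plateau in the order given by a fixed Borel injection of $D$ into $\mathbb R$. Note that $M_n=\{m_n\ge T\}$ and that $\mathbb ER_n$ is the smallest mean error of any estimator based on the same data.

Our main tool is the conditional density of $\xi(x)$ at $T$, together with its integral:

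$$\lambda_n(x)=\frac{e^{-u_n^2(x)/2}}{\sqrt{2\pi}\,s_n(x)}\,\mathbb 1_{s_n(x)>0},\qquad\Lambda_n=\int_D\lambda_n\,d\mu .$$

The constant $\Lambda_0$ is finite. Martingale properties of ratios of prior and posterior densities are well known in sequential inference (see, e.g., [13]), and supermartingales are central to the analysis of SUR designs in [2]. Here one such process controls the ratio $V_n/s_n^{\max}$.

**Property 2.** For every sequential design, $(\lambda_n(x))_n$ and $(\Lambda_n)_n$ are nonnegative supermartingales, and

$$V_n\le\sqrt{\pi/2}\int_Ds_n\lambda_n\,d\mu\le\sqrt{\pi/2}\;s_n^{\max}\Lambda_n.\tag{3}$$

*Proof.* On the $\mathscr F_n$-measurable event $\{s_{n+1}(x)>0\}$, equation (2) and the convolution of normal densities give $\mathbb E(\lambda_{n+1}(x)\mid\mathscr F_n)=\lambda_n(x)$. On its complement, $\lambda_{n+1}(x)=0$. This proves the claim for $\lambda_n(x)$, and integration gives it for $\Lambda_n$.

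The square $[-|u|,|u|]^2$ contains the disc of radius $|u|$. Comparing their standard Gaussian measures yields $(2\Phi(u)-1)^2\ge1-e^{-u^2/2}$, and therefore

$$\Psi(|u|)\le2\Phi(u)\Psi(u)\le\tfrac12e^{-u^2/2}.\tag{4}$$

Thus $2p_n(1-p_n)\le\sqrt{\pi/2}\,s_n\lambda_n$, and (3) follows from Property 1. ∎

### 3.2 Rates for arbitrary sequential designs

If $s_n^{\max}=0$, the error vanishes almost surely. The ratios and rates below are then read as zero.

**Theorem 1.** *In the setting above, the following statements hold for every sequential design.*

**(i)** *For every stopping time $\tau$,*

$$\mathbb E\left(\mathbb 1_{\tau<\infty}\,\frac{\mu(Q_\tau\Delta\Gamma)}{s_\tau^{\max}}\right)\le\sqrt{\pi/2}\;\Lambda_0.\tag{5}$$

*For every $\eta\in(0,1)$, with probability at least $1-\eta$, we have $V_n\le\sqrt{\pi/2}\,\Lambda_0\,s_n^{\max}/\eta$ for all $n$. In particular, $V_n=O(s_n^{\max})$ almost surely.*

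**(ii)** *If $s_n\le r$ almost surely for a deterministic Borel function $r\le\sigma$, then*

$$\mathbb E\,\mu(Q_n\Delta\Gamma)\le\frac2\pi\int_De^{-u_0^2/2}\arcsin\Big(\frac{r}{\sqrt2\,\sigma}\Big)\,d\mu.\tag{6}$$

**(iii)** *Almost surely on the event $\{s_n^{\max}\to0\}$,*

$$\mu(Q_n\Delta\Gamma)=O\Big(s_n^{\max}\sqrt{\log\log(1/s_n^{\max})}\Big).$$

*Proof.* **(i)** Conditioning on $\mathscr F_n$ on each event $\{\tau=n\}$ replaces $\mu(Q_\tau\Delta\Gamma)$ by $V_\tau$. Then (5) follows from (3) and optional stopping. The second claim follows from (3) and Ville's inequality $\mathbb P(\sup_n\Lambda_n>\Lambda_0/\eta)\le\eta$.

**(ii)** Fix $x$ and drop it from the notation. Let $P_vf(m)=\mathbb Ef(m+\sqrt vZ)$, with $Z$ standard normal. Put $q_v=P_v\mathbb 1_{[T,\infty)}$ and $b_v=2q_v(1-q_v)$. Jensen's inequality gives $P_{v-w}b_w\le b_v$ for $0\le w\le v$. Define

$$H_v=b_v\quad(v\le r^2),\qquad H_v=P_{v-r^2}\,b_{r^2}\quad(v\ge r^2).$$

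Then $P_{v-w}H_w\le H_v$ for all $w\le v$. Indeed, for $v\le r^2$ this is the previous inequality, and for $w\ge r^2$ it is an equality. For $w<r^2<v$ it follows from $P_{v-w}=P_{v-r^2}P_{r^2-w}$.

By (2), the sequence $H_{s_j^2}(m_j)$ is therefore a supermartingale. Since $s_n\le r$,

$$\mathbb E\big(2p_n(1-p_n)\big)=\mathbb EH_{s_n^2}(m_n)\le H_{\sigma^2}(m_0).$$

The right-hand side is the probability that two jointly normal $\mathscr N(m_0,\sigma^2)$ variables with correlation $\rho=1-r^2/\sigma^2$ fall on opposite sides of $T$. By Plackett's identity [8], the derivative of a standard bivariate normal orthant probability with respect to the correlation is the density at the corner. Hence

$$H_{\sigma^2}(m_0)=\frac1\pi\int_\rho^1\frac{e^{-u_0^2/(1+z)}}{\sqrt{1-z^2}}\,dz\le\frac{e^{-u_0^2/2}}{\pi}\arccos\rho=\frac2\pi e^{-u_0^2/2}\arcsin\frac r{\sqrt2\,\sigma}.$$

Integrating over $D$ and using Property 1 proves (6).

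**(iii)** We first show that

$$W:=\sup_{\epsilon>0}\ \epsilon^{-1}\mu\{|\xi-T|\le\epsilon\}<\infty\quad\text{almost surely.}\tag{7}$$

By compactness, $D$ is a finite union of Borel sets $D'$, each admitting a point $z\in D$ and a constant $c>0$ such that $h=k(\cdot,z)/\sigma(z)\ge c$ on $D'$. Write $\xi=\xi_0+Uh$, where $U=(\xi(z)-m_0(z))/\sigma(z)$ is standard normal and independent of $\xi_0$. Let $\nu$ be the image of $\mu|_{D'}$ under $(T-\xi_0)/h$. Then

$$\mu\big(D'\cap\{|\xi-T|\le\epsilon\}\big)\le\nu\big([U-\epsilon/c,\,U+\epsilon/c]\big).$$

The Hardy–Littlewood maximal function of a finite measure is finite Lebesgue-almost everywhere. As $U$ has a density and is independent of $\nu$, (7) follows.

Next we control the errors made away from the level $T$. For $r,K>0$, let $B(r,K)$ be the set of points $x$ such that $|\xi(x)-T|>Kr$ and, for some $n$, both $s_n(x)\le r$ and $x\in M_n\Delta\Gamma$.

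Fix $x$, and let $\tau$ be the first $n$ with $s_n(x)\le r$ and $m_n(x)\ge T$. On $\{\tau<\infty,\ s_\tau(x)>0\}$ we have $u_\tau(x)\ge0$, so (4) gives

$$\mathbb P\big(\xi(x)<T-Kr\mid\mathscr F_\tau\big)\le\Psi\big(u_\tau(x)+K\big)\le\sqrt{\pi/2}\;r\,\lambda_\tau(x)\,e^{-K^2/2}.$$

If $s_\tau(x)=0$, this conditional probability is zero. Errors of the opposite sign are treated in the same way. Optional stopping and integration over $x$ yield

$$\mathbb E\,\mu\big(B(r,K)\big)\le\sqrt{2\pi}\,\Lambda_0\,r\,e^{-K^2/2}.$$

We conclude by the classical dyadic blocking. For $j\ge2$, take $r_j=2^{-j}$, $K_j=2\sqrt{\log j}$ and $B_j=B(r_j,K_j)$. Then $\sum_j\mathbb E\mu(B_j)/r_j<\infty$, so $\mu(B_j)=o(r_j)$ almost surely. For every $n$ with $r_{j+1}<s_n^{\max}\le r_j$,

$$\mu(M_n\Delta\Gamma)\le WK_jr_j+\mu(B_j).$$

This is the announced rate for $M_n$. It carries over to $Q_n$, because Property 1 and part (i) give

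$$\mu(Q_n\Delta M_n)\le V_n=O(s_n^{\max})\quad\text{almost surely.}\tag{8}$$

∎

For a centred stationary GP and a deterministic design, (5) reads

$$\mathbb E\,\mu(Q_n\Delta\Gamma)\le\frac{\mu(D)}{2\sigma}\,e^{-T^2/(2\sigma^2)}\,s_n^{\max}\qquad\text{for all }n.$$

**Remark 1 (the constants are optimal).** Let $\xi\equiv Z$ with $Z$ standard normal, and take $T=0$ and $\varsigma=1$. Then $p_n$ is constant on $D$, so $V_n=2p_n(1-p_n)\mu(D)$. With $r=s_n$, (6) is an equality for every $n$.

For (5), let $\tau$ be the first $n\ge n_0$ with $|u_n|\le\epsilon$, where here $u_n=(Y_1+\dots+Y_n)/\sqrt{n+1}$. By Bayes' formula, $\lambda_n/\lambda_0$ is the likelihood ratio of the data given $Z=0$ against their marginal law. Since the Gaussian random walk is recurrent,

$$\mathbb E(\mathbb 1_{\tau<\infty}\Lambda_\tau)=\Lambda_0\,\mathbb P(\tau<\infty\mid Z=0)=\Lambda_0.$$

As (4) is an equality at $u=0$, the ratio of the two sides of (5) tends to $1$ when $\epsilon\to0$, however large $n_0$ is.

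### 3.3 Optimality of the iterated logarithm

**Theorem 2.** *Let $D=[0,1]$ with Lebesgue measure, and let $\xi$ be centred with the Matérn covariance $(1+|x-y|)e^{-|x-y|}$. Observe $\xi$ without noise at $0,1,\frac12,\frac14,\frac34,\dots$ For every $T$, almost surely on the event that $\xi$ takes the value $T$,*

$$0<\limsup_{n\to\infty}\frac{\mu(Q_n\Delta\Gamma)}{s_n^{\max}\sqrt{\log\log(1/s_n^{\max})}}<\infty.$$

*Proof.* The upper bound is Theorem 1(iii). For the lower bound, let $n_j=2^j+1$, and let $I_j$ be the Kriging interpolation operator on the grid of step $2^{-j}$. Put $e_j=\xi-I_j\xi$, $v_j=s_{n_j}^2$ and $a_j=8^{-j/2}\sqrt{\log j}$.

The paths of $\xi$ are $C^1$, and the reproducing kernel Hilbert space (RKHS) of its covariance is the Sobolev space $H^2$, with an equivalent norm. Recall that $s_{n_j}(x)$ is the supremum of $f(x)$ over the functions $f$ in the unit ball of the RKHS that vanish on the grid. A rescaled bump function bounds this supremum from below. Rolle's theorem and the Cauchy–Schwarz inequality bound it from above. We obtain

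$$c\,\operatorname{dist}(x,2^{-j}\mathbb Z)^3\le v_j(x)\le C\,8^{-j}.\tag{9}$$

Along $n_j$, the denominator in the theorem is thus of exact order $a_j$.

*A typical point.* By Borel's normal number theorem, for almost every $x$ the indices $j$ with $\operatorname{dist}(2^jx,\mathbb Z)\ge1/4$ have density $1/2$. Keep every $\ell$-th such index, for a fixed large $\ell$. By (9), this gives a sequence $j_i=O(i)$ with $v_{j_i}(x)\ge c'8^{-j_i}$ and $v_{j_{i+1}}(x)\le v_{j_i}(x)/2$.

The differences $e_{j_i}(x)-e_{j_{i+1}}(x)$ are increments of a Gaussian martingale. They are therefore independent, with variances at least $v_{j_i}(x)/2$. Since $\sum_i\Psi(\sqrt{\log i})=\infty$, they exceed $(v_{j_i}(x)\log i/2)^{1/2}$ infinitely often, by the second Borel–Cantelli lemma. Hence $\limsup_j|e_j(x)|/a_j>0$ almost surely, for almost every $x$.

*Transfer to the roots.* For $f\in C^1[0,1]$, define

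$$\mathscr E(f)=\{0,1\}\cup\{f'=0\}\cup\{x:(f-I_jf)(x)=o(a_j)\}.$$

Almost surely, the image $\xi(\mathscr E(\xi))$ is Lebesgue-null. This follows from the previous step, the Lipschitz continuity of $\xi$, and Sard's lemma. The set $\{(f,t):t\in f(\mathscr E(f))\}$ is analytic, hence universally measurable. Fubini's theorem then provides a level $t$ with $\mathbb P(t\in\xi(\mathscr E(\xi)))=0$.

The constant function $\beta=t-T$ belongs to the RKHS on $[0,1]$. Hence $\beta-I_j\beta=O(8^{-j/2})$, and $\mathscr E(\xi+\beta)=\mathscr E(\xi)$. Moreover, $\xi$ and $\xi+\beta$ have equivalent laws, by the Cameron–Martin theorem [3]. It follows that $T\notin\xi(\mathscr E(\xi))$ almost surely. Every solution $x_0$ of $\xi(x_0)=T$ is thus an interior simple root with $\limsup_j|e_j(x_0)|/a_j>0$.

*The error near a root.* We have $\|m_n'\|_\infty\le\mathbb E(\|\xi'\|_\infty\mid\mathscr F_n)$. The right-hand side is a convergent martingale, since $\|\xi'\|_\infty$ is integrable by Fernique's theorem. So $L=1+\sup_n\|m_n'\|_\infty$ is almost surely finite.

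The function $m_{n_j}-T$ keeps a constant sign within distance $|e_j(x_0)|/L$ of $x_0$, whereas $\xi-T$ changes sign at $x_0$. Consequently

$$\mu(M_{n_j}\Delta\Gamma)\ge\min\{|e_j(x_0)|/L,\ \eta\}$$

for some random $\eta>0$ that does not depend on $j$. By (8), replacing $M_{n_j}$ by $Q_{n_j}$ changes the error by $o(a_j)$. ∎

### 3.4 Exact asymptotics for deterministic designs

The example of Remark 1 has a constant covariance. For every other stationary covariance, we now show that the volume constraint in Definition 1 costs only $o(s_n^{\max})$.

**Theorem 3.** *Let $\xi$ be the restriction to $D$ of a centred stationary GP on $\mathbb R^d$ whose covariance function $k(h)$ is continuous and not constant. Assume that $\mu$ has a bounded Lebesgue density, that the design is deterministic, and that $s_n^{\max}\to0$. Then $\mathbb E\,\mu(Q_n\Delta M_n)=o(s_n^{\max})$ and*

$$\mathbb E\,\mu(Q_n\Delta\Gamma)=\frac{e^{-T^2/(2\sigma^2)}}{\pi\sigma}\int_Ds_n\,d\mu+o(s_n^{\max}).\tag{10}$$

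*The Bayes risk $\mathbb ER_n$ has the same expansion. If the spectral measure is not carried by a line through the origin, all these remainders are $O((s_n^{\max})^{3/2})$.*

*Proof.* Write $s=s_n^{\max}$ and assume $0<s\le\sigma/2$. We denote by $\|\cdot\|$ the norm of $L^2(\mathbb P)$, and by $C$ constants depending only on $k,T,D,\mu$.

For $a>0$, put $g_a(y)=\mathbb 1_{y\ge0}-\Phi(y/a)$, and let $g_0=0$. This function is odd away from the origin, and

$$|g_a|\le\tfrac12,\qquad\int|g_a|=\sqrt{2/\pi}\;a,\qquad\int|y\,g_a(y)|\,dy=\tfrac12a^2.\tag{11}$$

Set $G_n(x)=g_{s_n(x)}(m_n(x)-T)$, so that $R_n=\int|G_n|\,d\mu$ and $F_n=\int G_n\,d\mu$. The variable $m_n(x)$ is $\mathscr N(0,\sigma^2-s_n^2(x))$. When $s_n(x)\le\sigma/2$, its density at $T+y$ is $\lambda_0+O(|y|+s_n^2(x))$. Then (11) gives, uniformly in such $x$,

$$\mathbb E|G_n(x)|=\sqrt{2/\pi}\,\lambda_0\,s_n(x)+O(s_n^2(x)).\tag{12}$$

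This proves the expansion of $\mathbb ER_n$. By Property 1, it remains to show that $\mathbb E|F_n|$ is $o(s)$, and that it is $O(s^{3/2})$ under the additional spectral assumption.

*Step 1: a second moment bound.* The computation is of a type familiar from the theory of occupation densities [5]. Put $\delta(h)=(\sigma^2-|k(h)|)^{1/2}$, and suppose first that $\delta=\delta(x-y)\ge2s$.

The covariance matrix of $(m_n(x),m_n(y))$ differs from that of $(\xi(x),\xi(y))$ by a matrix of norm at most $2s^2$. Its smaller eigenvalue is therefore at least $\delta^2/2$, and its larger one is at least $3\sigma^2/4$. The joint density $f$ of this pair thus satisfies $|\partial_1\partial_2f|\le C\delta^{-3}$.

Since $\int g_a=0$, in computing $\mathbb E(G_n(x)G_n(y))$ we may replace $f(z_1,z_2)$ by

$$f(z_1,z_2)-f(T,z_2)-f(z_1,T)+f(T,T).$$

This is at most $C\delta^{-3}|z_1-T||z_2-T|$ in absolute value. By (11), $|\mathbb E(G_n(x)G_n(y))|\le Cs^4/\delta^3$. For arbitrary $x,y\in D$, (12) gives the bound $Cs$.

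Let $N(r)=\operatorname{Leb}\{h\in D-D:\delta(h)\le r\}$. Combining the two bounds, we get

$$\mathbb EF_n^2\le Cs\int_{D-D}\min\{1,(s/\delta(h))^3\}\,dh=3Cs\int_1^\infty N(st)\,t^{-4}\,dt.\tag{13}$$

*Step 2: bounds on $N$.* The quantity $\sqrt2\,\delta(x-y)=\min_\pm\|\xi(x)\pm\xi(y)\|$ is a pseudometric. Covering $D-D$ by finitely many sets of diameter at most $\eta$ therefore gives

$$N(r)\le C_\eta\operatorname{Leb}\{|h|\le\eta:\delta(h)\le2r\}.$$

Let $S$ be the spectral measure. For small $\eta$ and $|h|\le\eta$, we have $k(h)>0$ and

$$\delta^2(h)=\int(1-\cos\omega\cdot h)\,S(d\omega)\ge\frac13\int_{|\omega|\le1/\eta}(\omega\cdot h)^2\,S(d\omega).\tag{14}$$

Since $k$ is not constant, the last quadratic form is nonzero for small $\eta$. Hence $N(r)\le Cr$ in all cases. If $S$ is not carried by a line through the origin, the form has rank at least two for small $\eta$. Then $N(r)\le Cr^2$, and (13) gives $\mathbb EF_n^2=O(s^3)$.

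Otherwise $S$ is carried by a line $\mathbb Rv$, and $m_n(x)$ and $s_n(x)$ depend only on $v\cdot x$. The image of $\mu$ under $x\mapsto v\cdot x$ has a bounded density, so we may assume $d=1$.

If $\int\omega^2S(d\omega)=\infty$, Fatou's lemma gives $\delta(h)/|h|\to\infty$ as $h\to0$. Together with (14), this yields $N(r)=o(r)$. Dominated convergence in (13) then gives $\mathbb EF_n^2=o(s^2)$.

*Step 3: the differentiable case in dimension one.* Suppose finally that $0<\int\omega^2S(d\omega)<\infty$. The mean-square derivative $\xi'(x)$ exists, is nondegenerate, and is orthogonal to $\xi(x)$. Let $w$ be the density of $\mu$, extended by zero, and fix $L\ge1$. With $G_n$ defined on all of $\mathbb R$,

$$F_n=\int_{\mathbb R}\frac1{2L}\int_{-L}^LG_n(x+st)\,w(x+st)\,dt\,dx .$$

The function $s_n$ is Lipschitz with constant $\|\xi'(0)\|$. By (12), $\mathbb E|G_n|\le CLs$ within distance $Ls$ of $D$, for large $n$. Translations are continuous in $L^1(\mathbb R)$, so replacing $w(x+st)$ by $w(x)$ changes $F_n$ by $o(s)$ in $L^1(\mathbb P)$.

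We next linearize $m_n$. Let

$$\theta(h)=\sup_{0<|y|\le h}\Big\|\frac{\xi(y)-\xi(0)}y-\xi'(0)\Big\|,\qquad\epsilon_n(x)=\big\|\xi'(x)-\mathbb E(\xi'(x)\mid\mathscr F_n)\big\|.$$

For distinct $x,y\in D$ we have $\epsilon_n(x)\le2s/|x-y|+\theta(|x-y|)$. Hence $\gamma_n(x)=L(\theta(Ls)+\epsilon_n(x))$ tends to zero boundedly at every non-isolated point of $D$, and so $\mu$-almost everywhere. Conditional expectation is an orthogonal projection. For $|t|\le L$, it follows that

$$\|m_n(x+st)-m_n(x)-st\,\xi'(x)\|\le s\gamma_n(x),\qquad|s_n(x+st)-s_n(x)|\le s\gamma_n(x).\tag{15}$$

We also need the following fact. If $(A,A')$ is a centred Gaussian pair with $\|A\|\ge\sigma/2$, then

$$\mathbb P(\mathbb 1_{A\ge T}\ne\mathbb 1_{A'\ge T})\le C\|A-A'\|.\tag{16}$$

To see this, we may assume $\|A-A'\|\le\sigma/4$. Write $A'=(1+\beta)A+B$ with $B$ independent of $A$, so that $|\beta|\le2\|A-A'\|/\sigma\le1/2$ and $\|B\|\le\|A-A'\|$. The indicators differ only if $A$ lies between $T$ and $(T-B)/(1+\beta)$. As $A$ has a bounded density, (16) follows.

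Take $A=m_n(x)+st\,\xi'(x)$ and $A'=m_n(x+st)$, with $x\in D$. By orthogonality,

$$\|m_n(x)+c\,\xi'(x)\|\ge\sigma-s\ge\sigma/2\quad\text{for every }c\in\mathbb R.\tag{17}$$

For an independent standard normal $Z$, we have $g_a(A-T)=\mathbb 1_{A\ge T}-\mathbb P(A+aZ\ge T\mid A)$. Apply (16) to $(A,A')$ and to $(A+s_n(x)Z,\ A'+s_n(x+st)Z)$. Using (15), we obtain

$$\mathbb E\,\big|G_n(x+st)-g_{s_n(x)}\big(m_n(x)+st\,\xi'(x)-T\big)\big|\le Cs\gamma_n(x).$$

The right-hand side has $\mu$-integral $o(s)$.

It remains to average the linearized term over $t$. The primitive $y\mapsto\int_{-\infty}^yg_a$ has $L^1$ norm $a^2/2$. For $a\le s$ and $b\ne0$, this and (11) imply

$$\int_{\mathbb R}\Big|\frac1{2L}\int_{-L}^Lg_a(y+stb)\,dt\Big|\,dy\le s\min\Big\{1,\frac1{L|b|}\Big\}.$$

By (17), the conditional density of $m_n(x)$ given $\xi'(x)=b$ is bounded by $C$. Collecting the estimates,

$$\limsup_{n\to\infty}\frac{\mathbb E|F_n|}{s}\le C\,\mathbb E\min\Big\{1,\frac1{L|\xi'(0)|}\Big\},$$

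where $C$ does not depend on $L$. Letting $L\to\infty$ completes the proof. ∎

Under the assumptions of Theorem 3, (6) and (12) show that the mean error always has exact order $\int s_n\,d\mu$. If moreover $s_n^{\max}=O(\int s_n\,d\mu)$, as for the design of Theorem 2, then its ratio to the Bayes risk tends to $1$.

**Remark 2 (keeping the whole plateau).** Under the assumptions of Theorem 3, the full quantile $\{p_n\ge\alpha_n^*\}$ also has mean error $O(s_n^{\max})$. Indeed, it differs from $Q_n$ by more than a null set only if $0<\alpha_n^*<1$, and then only inside $A=\{p_n=\alpha_n^*\}$.

For fixed $x,y$ with positive Kriging variances, $u_n(x)-u_n(y)$ is Gaussian, so it vanishes with probability $0$ or $1$. In the latter case, the identity $\operatorname{Var}u_n=\sigma^2/s_n^2-1$ forces $s_n(x)=s_n(y)$. Then $m_n(x)=m_n(y)$ almost surely, and $\delta(x-y)\le\sqrt2\,s_n^{\max}$. By Fubini's theorem, almost surely $\mu(A)^2\le C\mu(A)N(\sqrt2\,s_n^{\max})$, so $\mu(A)\le Cs_n^{\max}$.

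Truncating the threshold only moves the quantile towards $M_n$, which cannot increase its conditional mean error. The logarithm in (1) therefore also disappears for the truncated quantile in this setting.

## 4 Application to adaptive designs of SUR type

The numerical study in [4] uses a SUR strategy aimed at the variance of $\mu(\Gamma)$. Such a strategy picks $X_{n+1}$ so as to minimize the expected next value of either $\operatorname{Var}(\mu(\Gamma)\mid\mathscr F_n)$ or its upper bound $\mu(D)\int p_n(1-p_n)\,d\mu$.

In the setting of Section 3, Bect, Bachoc and Ginsbourger [2, Section 4] proved that, for both criteria, the minimized uncertainty tends to zero almost surely. Both strategies thus satisfy

$$\operatorname{Var}\big(\mu(\Gamma)\mid\mathscr F_n\big)\to0\quad\text{almost surely.}\tag{18}$$

They also gave an example in which the first strategy does not recover the set $\Gamma$. The assumption below, close in spirit to the no-empty-ball property of [11], rules this out.

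**Corollary 1.** *Assume that the observations are noise-free, that $\mu$ has support $D$, and that the RKHS of $k$ contains the restrictions to $D$ of all smooth compactly supported functions, as it does for Matérn covariances. For every sequential design satisfying (18), $s_n^{\max}\to0$ almost surely. Consequently $\mu(Q_n\Delta\Gamma)\to0$ almost surely and in mean, and the bound of Theorem 1(iii) holds with probability one.*

*Proof.* By (18) and martingale convergence, $\int p_n\,d\mu\to\mu(\Gamma)$ almost surely.

Let $B$ be an open ball meeting $D$. Choose $f$ of unit norm in the RKHS, positive on $B\cap D$ and zero elsewhere. Write $\xi=\xi_0+Uf$, with $U$ standard normal and independent of $\xi_0$.

Running the design on $\xi$ or on $\xi_0$ produces the same data until a point falls in $B$. The event $E$ that no point ever falls in $B$ is therefore determined by $\xi_0$, and on $E$ so is $\lim_n\int p_n\,d\mu$. By Fubini's theorem, almost surely on $E$, the function $t\mapsto\mu\{\xi_0+tf\ge T\}$ is constant almost everywhere. But its limits at $\pm\infty$ differ by $\mu(B\cap D)>0$. Hence $\mathbb P(E)=0$.

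Applying this to balls with rational centres and radii shows that the design is almost surely dense in $D$. Uniform continuity of $k$ then gives $s_n^{\max}\to0$. Theorem 1(iii) and bounded convergence finish the proof. ∎

## 5 Conclusion

Under the assumptions of Section 3, the error of the untruncated Vorob'ev expectation is controlled by the largest Kriging standard deviation for every sequential design. The factor $\sqrt{|\log s_n^{\max}|}$ in (1) disappears in mean. Along sample paths it is replaced by an iterated logarithm, which cannot be removed in general. Under the assumptions of Theorem 3, the estimator also attains the Bayes risk up to $o(s_n^{\max})$.

Our rates are expressed in terms of $s_n$, and we do not determine how fast it decreases under a SUR design. The first inequality in (3), which gives little weight to $s_n$ far from the level $T$, may help to quantify the advantage of such designs. It also remains open which adaptive designs make the Vorob'ev expectation asymptotically equivalent to the median.

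## References

1. Azzimonti, D., Ginsbourger, D., Chevalier, C., Bect, J., Richet, Y.: Adaptive design of experiments for conservative estimation of excursion sets. Technometrics **63**(1), 13–26 (2021)
2. Bect, J., Bachoc, F., Ginsbourger, D.: A supermartingale approach to Gaussian process based sequential design of experiments. Bernoulli **25**(4A), 2883–2919 (2019)
3. Bogachev, V.I.: Gaussian Measures. American Mathematical Society (1998)
4. Chevalier, C., Ginsbourger, D., Bect, J., Molchanov, I.: Estimating and quantifying uncertainties on level sets using the Vorob'ev expectation and deviation with Gaussian process models. In: mODa 10 – Advances in Model-Oriented Design and Analysis. Springer (2013)
5. Geman, D., Horowitz, J.: Occupation densities. Annals of Probability **8**(1), 1–67 (1980)
6. Heinrich, P., Stoica, R.S., Tran, V.C.: Level sets estimation and Vorob'ev expectation of random compact sets. Spatial Statistics **2**, 47–61 (2012)
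7. Molchanov, I.: Theory of Random Sets. Springer (2005)
8. Plackett, R.L.: A reduction formula for normal multivariate integrals. Biometrika **41**, 351–360 (1954)
9. Shekhar, S., Javidi, T.: Multiscale Gaussian process level set estimation (2019). arXiv:1902.09682
10. Stange, P., Ginsbourger, D.: Consistency of some sequential experimental design strategies for excursion set estimation based on vector-valued Gaussian processes (2023). arXiv:2310.07315
11. Vazquez, E., Bect, J.: Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. Journal of Statistical Planning and Inference **140**(11), 3088–3095 (2010)
12. Vazquez, E., Piera-Martinez, M.: Estimation of the volume of an excursion set of a Gaussian process using intrinsic Kriging (2006). arXiv:math/0611273
13. Waudby-Smith, I., Ramdas, A.: Confidence sequences for sampling without replacement. In: Advances in Neural Information Processing Systems 33 (2020)
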